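# Information Privacy under an Entropy Lower Bound: Linear Laws for Leakage, Group Privacy and Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information privacy model of Wu, Xia and He assumes that an adversary's knowledge of $n$ records has entropy at least $b$. Their characterization theorem covers adversaries with at most $k$ dependent records and makes no use of $b$. We extend it to a necessary and sufficient condition for all $k$ and $b$, and we measure what the entropy assumption gains. For records with $q$ values, $k\ge2$ and $b\le(k-1)\log q$, set $\lambda=1-b/((k-1)\log q)$. The assumption leaves at least a fraction $\lambda$ of every mechanism's max-information leakage $\epsilon$, measured as $1-e^{-\epsilon}$. The same holds for mutual information up to an absolute constant. When $k=n$, the fraction cannot be improved beyond $\lambda+O(1/n)$. For mutual information with unrestricted dependence and $b\le(n-2)\log q$, we also determine the worst-case group privacy and non-adaptive composition factors of mechanisms on record sequences, up to absolute constants.

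**Keywords:** information privacy, differential privacy, entropy constraint, group privacy, composition

## 1 Introduction

A privacy mechanism should answer queries about a dataset and reveal little about any one person in it. Differential privacy [4] limits the effect of a person's own record on the answer. When records are dependent, the other records can still disclose it [5].

Wu, Xia and He [1] therefore bound the disclosure itself. They describe the adversary's knowledge by a random vector $X=(X_1,\dots,X_n)$, and require the output $Y$ to satisfy $I_\infty(X_i;Y)\le\epsilon$ for every $i$. Imposing this on all distributions of $X$ destroys utility, so they propose the following restriction.

**Assumption 1 ([1]).** *The knowledge of every adversary belongs to $\Delta_b=\{X:H(X)\ge b\}$.*

Their stated final aim is to control leakage over $\Delta_b$, but their theorems concern substitute families. The main one, [1, Theorem 1], treats the family $\mathbb P_k$ with at most $k$ dependent records. It says that the leakage over $\mathbb P_k$ equals the differential privacy level for groups of size $k$.

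Later work treats $\Delta_b$ directly, using $I(X_i;Y)$. The group and composition bounds of [2] contain an unknown "balance function", which is the amount of leakage removed by Assumption 1. That paper asks how to evaluate this function and whether the bounds can do without it. The algorithms of [3] search for the worst adversary numerically and in general return only lower bounds on the leakage.

We give bounds that hold for every mechanism. Here is a sample, for records with $q$ values.

**Corollary 1 (Corollary of Theorem 4).** *Let $q\ge4$ and $b\le\frac12(n-1)\log q$. If a mechanism satisfies $\max_i I(X_i;Y)\le\epsilon$ on $\Delta_b$, then it satisfies $\max_i I(X_i;Y)\le4\epsilon$ for every distribution of $X$.*

### 1.1 Contribution and Outline

1. For $k\ge2$ and $b\le(k-1)\log q$, Theorem 1 bounds the leakage over $\mathbb P_k\cap\Delta_b$ from both sides. The bounds coincide at $b=0$ and give [1, Theorem 1]. Theorem 2 is an exact criterion for all $k$ and $b$.
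2. Theorem 3 shows that $\epsilon$-information privacy over $\Delta_b$ forces $I(X;Y)\le\epsilon$ for the whole dataset, whenever $b$ is at least two bits below its maximum.
3. Theorem 4 is the analogue of Theorem 1 for mutual information, in the same range. It bounds the balance function of [2] and the leakage-distortion function of [3].
4. Let $b=(n-t)\log q$ with $2\le t\le n$, and let $\Gamma(u)=u/(1+\log_q u)$. For mutual information over $\Delta_b$ and mechanisms on record sequences, the optimal factor for groups of size $s$ is $\Theta(s\,\Gamma(\max\{1,s/t\}))$. The optimal factor for non-adaptive composition is $\Theta(\Gamma(n/t))$. These are Theorems 5 and 6.

Sections 2 and 3 contain the tools and the model. Section 4 proves the first three items. Sections 5 and 6 treat groups and composition. Section 7 surveys further literature, and Section 8 lists what remains open.

## 2 Preliminaries

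### 2.1 The Setting

There are $n\ge2$ records, each in a set $\mathcal X$ of size $q\ge2$. An empty record, if used, is one of the $q$ symbols. A mechanism $\mathcal M$ maps each $x\in\mathcal X^n$ to a distribution on a countable set, and $w_r(x)=\Pr[\mathcal M(x)=r]$.

We call $\mathcal M$ *symmetric* if it ignores the order of the records. The mechanisms of [1] are symmetric, while those of [2,3] need not be. We assume symmetry only where stated.

A distribution belongs to $\mathbb P_k$ if, for some $K\subseteq[n]$ with $|K|=k$, the block $X_K$ and the records $X_j$, $j\notin K$, are mutually independent. Thus $\mathbb P_n$ contains all distributions. We always take $0\le b\le n\log q$.

Logarithms are natural, $h$ is the binary entropy, $D$ is the relative entropy, and $U$ is the uniform distribution on $\mathcal X^n$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. Standard facts of information theory are taken from [7].

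### 2.2 Differential Privacy

**Definition 1.** *Let $G_k=G_k(\mathcal M)$ be the least $\epsilon$ such that $w_r(x)\le e^\epsilon w_r(x')$ for all $r$ and all $x,x'$ that differ in at most $k$ records. If there is none, set $G_k=\infty$.*

So $G_1\le\epsilon$ is $\epsilon$-differential privacy. We count differing records, as the proof of [1, Theorem 1] does.

### 2.3 Other Materials

For $u,m\ge0$ put $\phi(u,m)=u\log(u/m)-u+m$, with the usual conventions at zero. An average $\sum_a\pi_a\phi(u_a,m)$ is minimized at $m=\sum_a\pi_au_a$. Hence, if $T$ has law $\pi$ and $Y$ has law $Q_a$ given $T=a$, then

$$I(T;Y)\le\sum_{a,r}\pi_a\,\phi(Q_a(r),m(r))\tag{1}$$

for every function $m\ge0$, with equality when $m$ is the law of $Y$.

For distributions $Q,R$, put $d_H(Q,R)=\|\sqrt Q-\sqrt R\|_2$ and

$$J_\alpha(Q,R)=\alpha D(Q\|S)+(1-\alpha)D(R\|S),\qquad S=\alpha Q+(1-\alpha)R.$$

This is the mutual information of a binary input that selects $Q$ with probability $\alpha$.

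**Lemma 1.** *The following hold.*

1. *$\phi(u,m)\ge(\sqrt u-\sqrt m)^2$. If $u\le m$, then $\phi(u,m)\le2(\sqrt u-\sqrt m)^2$.*
2. *For $\alpha,\beta\in[0,1]$, we have $\alpha(1-\alpha)d_H^2\le J_\alpha\le d_H^2$ and $J_{\alpha\beta}\ge\alpha J_\beta$.*

*Proof.* With $v=\sqrt{u/m}$, we have $\phi(u,m)=mF(v)$, where $F(v)=2v^2\log v-v^2+1$. Now $F(v)-(v-1)^2=2v(v\log v-v+1)\ge0$. Also $F(1)=F'(1)=0$ and $F''\le4$ on $(0,1]$. This gives part 1.

By part 1,

$$J_\alpha\ge\alpha d_H^2(Q,S)+(1-\alpha)d_H^2(R,S)\ge\alpha(1-\alpha)d_H^2(Q,R).$$

Bounding $D$ by $\chi^2$ gives $J_\alpha\le\alpha(1-\alpha)\sum_r(Q-R)^2/S$. This is at most $d_H^2$, because $\alpha(1-\alpha)(\sqrt Q+\sqrt R)^2\le S$ by Cauchy–Schwarz. Finally, $J_\alpha$ is concave in $\alpha$ and $J_0=0$. □

**Lemma 2.** *Let $0<\alpha\le e^{-4}$, $J_\alpha(Q,R)\le\epsilon$ and $E=\{r:\alpha Q(r)>R(r)\}$. Then*

$$Q(E)\le\frac{2\epsilon}{\alpha\log(1/\alpha)},\qquad\sum_{r\notin E}\phi(Q(r),R(r))\le\frac{9\epsilon}\alpha.$$

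*Proof.* We have $\sum_r\phi(Q,S)\le\epsilon/\alpha$. On $E$ we have $S\le2\alpha Q$, so

$$\phi(Q,S)\ge Q\Big(\log\frac1{2\alpha}-1\Big)\ge\frac Q2\log\frac1\alpha.$$

This gives the first bound. Off $E$ we have $Q\le R/\alpha$, so

$$\phi(Q,R)-\phi(Q,S)=Q\log\frac SR+R-S\le\frac{\alpha(Q-R)^2}R\le4(\sqrt Q-\sqrt R)^2.$$

Sum over $r$ and use $d_H^2(Q,R)\le2\epsilon/\alpha$ from Lemma 1. □

**Lemma 3 (Cohen et al. [8]).** *If any two rows of a stochastic matrix $V$ are within total variation distance $\vartheta$, then $D(\mu V\|\nu V)\le\vartheta D(\mu\|\nu)$ for all distributions $\mu,\nu$.*

## 3 The Model of Information Privacy

Recall that $I_\infty(X_i;Y)$ is the supremum of $\log(\Pr[Y=r\mid X_i=a]/\Pr[Y=r])$ over values $a,r$ of positive probability.

**Definition 2.** *The leakages of $\mathcal M$ are*

$$L^\infty_{k,b}=\sup_{X\in\mathbb P_k\cap\Delta_b}\max_iI_\infty(X_i;Y),\qquad L_{k,b}=\sup_{X\in\mathbb P_k\cap\Delta_b}\max_iI(X_i;Y).$$

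*When $k=n$ we write $L_b^\infty$ and $L_b$.*

The conditions $L^\infty_{k,b}\le\epsilon$ and $L_{k,b}\le\epsilon$ are the $\epsilon$-information privacy and $\epsilon$-mutual information privacy of [1].

### 3.1 Utility Measure

A *counting query* returns the number $f(x)$ of records equal to a given symbol. The *error* of a mechanism for $f$ is $\max_x\mathbb E|\mathcal M(x)-f(x)|$. This is the expected distortion of [1] under the worst data distribution. Like [1], we also regard $I(X;Y)$ as a measure of utility.

### 3.2 Some Related Works

In our notation, [1, Theorem 1] is the identity $L^\infty_{k,0}=G_k$. The cases $k=1$ and $k=n$ go back to Kifer and Machanavajjhala [5,6].

The balance function of [2] is $L_0-L_b$. That paper bounds the leakage of a group of size $s$ by $sL_0$, and the leakage of a composition by the sum of the values $L_0$. The quantity $L_b$ is the maximal per-record leakage of [3]. For parity queries with binary symmetric noise, that paper finds the value of $b$ at which the entropy constraint starts to bind.

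Two ideas below are borrowed. Giving the target a very rare value is the device behind the necessity proof in [1]. Mixing a concentrated distribution with a uniform one is the standard example separating Shannon entropy from min-entropy [18]. Saeidian, Oechtering and Skoglund [10] use such a mixture against the Laplace mechanism. We combine the two ideas to obtain nearly optimal bounds for all mechanisms.

## 4 Privacy-Utility Tradeoff under the Entropy Assumption

### 4.1 The Parameters $k,b$

**Lemma 4.** *Suppose $L_b^\infty\le\epsilon<\infty$ and $P\in\Delta_b$. If $x\in\mathcal X^n$ satisfies $P(X_i=x_i)=0$ for some $i$, then $w_r(x)\le e^\epsilon\,\mathbb E_Pw_r$ for all $r$.*

*Proof.* The mixture $p\delta_x+(1-p)P$ has entropy $h(p)+(1-p)H(P)$. For small $p>0$ this is at least $H(P)$, since $h(p)/p\to\infty$. Under the mixture, $X_i=x_i$ means $X=x$. So $w_r(x)\le e^\epsilon(pw_r(x)+(1-p)\mathbb E_Pw_r)$. Let $p\to0$. □

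**Theorem 1.** *Let $2\le k\le n$, $b\le(k-1)\log q$ and $\lambda=1-\frac b{(k-1)\log q}$. Every mechanism satisfies*

$$\lambda\,(1-e^{-G_k})\ \le\ 1-e^{-L^\infty_{k,b}}\ \le\ 1-e^{-G_k}.\tag{2}$$

*For each $G\in(0,\infty]$, some symmetric mechanism has $G_k=G$ and*

$$1-e^{-L^\infty_{k,b}}\le(\lambda+\xi)(1-e^{-G}),$$

*where $\xi=2/n$ if $k=n$, and $\xi=(4+\log_qn)/k$ otherwise.*

*Proof. Upper bound.* Take $X\in\mathbb P_k$ with block $K$. Put $A=K$ if $i\in K$, and $A=\{i\}$ otherwise. Then $X_A$ is independent of the other records. Averaging over those records shows that $\Pr[Y=r\mid X_A=u]$ varies with $u$ by a factor of at most $e^{G_k}$. Hence $I_\infty(X_i;Y)\le G_k$.

*Lower bound.* Fixing the records outside a set of size $k$ gives a mechanism on $k$ records, which we call a *restriction*. Its leakage over $\Delta_b$ is at most $L^\infty_{k,b}$, and some restriction attains $G_k$. We may therefore assume $k=n$, and also $\epsilon=L_b^\infty<\infty$.

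Let a nonconstant $w_r$ attain its maximum at $x^+$ and its minimum at $x^-$. Choose $i$ with $x_i^+\ne x_i^-$, and put

$$P=\lambda\delta_{x^-}+(1-\lambda)\,U(\,\cdot\mid X_i=x_i^-).$$

By concavity, $H(P)\ge(1-\lambda)(n-1)\log q=b$. Lemma 4 gives

$$e^{-\epsilon}w_r(x^+)\le\lambda w_r(x^-)+(1-\lambda)w_r(x^+).$$

Thus $\lambda(1-w_r(x^-)/w_r(x^+))\le1-e^{-\epsilon}$. Take the supremum over $r$.

*The example.* Let $\gamma=1-e^{-G}$ and let $x^0$ be a constant sequence. Output $1$ with probability $\rho(1-\gamma\mathbf 1[x=x^0])$, and output $0$ otherwise. The likelihood ratios of output $0$ are at most $1/(1-\rho)$, so this output affects neither claim when $\rho>0$ is small enough. Output $1$ gives $G_k=G$, and under $P$ its ratios $\Pr[Y=1\mid X_i=a]/\Pr[Y=1]$ are at most $1/(1-\gamma P(x^0))$. It remains to prove $P(x^0)\le\lambda+\xi$ on $\mathbb P_k\cap\Delta_b$.

Put $\mu=P(X_K=x_K^0)$, $p_j=P(X_j\ne x_j^0)$ and $\sigma=\sum_{j\notin K}p_j$. Fano's inequality gives

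$$H(X_K)\le\log2+(1-\mu)k\log q,\qquad H(X_j)\le p_j\log\frac{eq}{p_j}\le p_j\log(qn)+\frac1n.$$

Also $1-b/(k\log q)\le\lambda+1/k$. For $k=n$ we obtain $\mu\le\lambda+2/n$. Otherwise, summing the entropy bounds gives

$$\mu\le\lambda+\frac4k+\sigma\,\frac{1+\log_qn}k\le(\lambda+\xi)(1+\sigma).$$

So $P(x^0)\le\mu e^{-\sigma}\le\lambda+\xi$. □

Convex duality gives an exact, though less explicit, criterion for all $k$ and $b$. A *test* consists of:

- a set $K$ of size $k$, and a product distribution $\nu$ on the records outside $K$;
- an index $i$, a symbol $a$ and an output $r$;
- a number $p\in(0,1)$, which must equal $\nu_i(a)$ if $i\notin K$.

For $u\in\mathcal X^K$ put

$$g(u)=\sum_z\nu(z)\,w_r(u,z)\Big(\frac{\mathbf 1[(u,z)_i=a]}p-e^\epsilon\Big).$$

If $i\notin K$, let $\Phi(\theta)=\log\sum_ue^{\theta g(u)}$. If $i\in K$, let

$$\Phi(\theta)=h(p)+p\log\sum_{u_i=a}e^{\theta g(u)}+(1-p)\log\sum_{u_i\ne a}e^{\theta g(u)}.$$

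**Theorem 2.** *Let $1\le k\le n$, $0\le b\le n\log q$ and $0\le\epsilon<\infty$. Then $L^\infty_{k,b}\le\epsilon$ if and only if every test satisfies*

$$\inf_{\theta>0}\frac{\Phi(\theta)+H(\nu)-b}\theta\le0.$$

*Proof.* Let $\mathcal C$ be the compact convex set of distributions $\mu$ on $\mathcal X^K$ such that $\Pr[X_i=a]=p$ under $\mu\otimes\nu$. For such $\mu$,

$$\mathbb E_\mu g=\Pr[Y=r\mid X_i=a]-e^\epsilon\Pr[Y=r].$$

A value of probability one leaks nothing. So privacy means that, for each test, $\mathbb E_\mu g\le0$ whenever $\mu\in\mathcal C$ and $H(\mu)\ge b':=b-H(\nu)$.

The function $\mathbb E_\mu g+\tau(H(\mu)-b')$ is continuous, concave in $\mu$ and affine in $\tau>0$. The minimax theorem [9] lets us exchange the supremum over $\mu$ with the infimum over $\tau$. With $\theta=1/\tau$ and $\sup\emptyset=-\infty$, this gives

$$\sup_{\mu\in\mathcal C,\ H(\mu)\ge b'}\mathbb E_\mu g=\inf_{\theta>0}\frac{\max_{\mu\in\mathcal C}\{\theta\,\mathbb E_\mu g+H(\mu)\}-b'}\theta.\tag{3}$$

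The inner maximum is $\Phi(\theta)$ by the Gibbs variational formula. When $i\in K$, that formula is applied separately on $\{u_i=a\}$ and its complement. □

### 4.2 The Parameter $b$ Alone

Now let $k=n$. By the argument for (3), the least mean of a function $w$ over $\Delta_b$ is

$$m_b(w):=\min_{P\in\Delta_b}\mathbb E_Pw=\sup_{\theta>0}\frac{b-\log\sum_xe^{-\theta w(x)}}\theta.$$

At $b=0$ this is $\min_xw(x)$. The next theorem shows that, for symmetric mechanisms, the ratio condition of [1] survives with $m_b$ in place of the minimum, up to a shift of $\log(qn)$ in $b$.

**Theorem 3.** *Let $0\le\epsilon<\infty$.*

1. *If $\max_xw_r(x)\le e^\epsilon m_b(w_r)$ for all $r$, then $L_b^\infty\le\epsilon$.*
2. *If $\mathcal M$ is symmetric, $L_b^\infty\le\epsilon$ and $b'=b+\log(qn)\le n\log q$, then $\max_xw_r(x)\le e^\epsilon m_{b'}(w_r)$ for all $r$.*
3. *If $L_b^\infty\le\epsilon$ and $b\le n\log q-\log4$, then $\max_xw_r(x)\le e^\epsilon\,\mathbb E_Uw_r$ for all $r$. Consequently $I(X;Y)\le\epsilon$ for every distribution of $X$, and the error for a counting query is at least $((n+1)e^{-\epsilon}-2)/8$.*

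*Proof.* Part 1 holds because $\Pr[Y=r\mid X_i=a]\le\max_xw_r(x)$ and $\Pr[Y=r]\ge m_b(w_r)$.

For part 2, let $c^n$ minimize $w_r$ among the constant sequences. There is a maximizer $x^*\ne c^n$ of $w_r$: if $c^n$ is a maximizer, so is every constant sequence. Choose $i$ with $x_i^*\ne c$. Modify any $P\in\Delta_{b'}$ in three steps, none of which increases $\mathbb E_Pw_r$.

- Make $P$ uniform within each permutation orbit. This loses no entropy.
- Move all mass on constant sequences to $c^n$. This loses at most $\log q$.
- Spread the mass of each orbit uniformly over its members with $x_i\ne x_i^*$. These form at least a fraction $1/n$ of every orbit that has mass, so this loses at most $\log n$.

Lemma 4 applies to the resulting distribution and proves part 2.

For part 3, let $x^*$ maximize $w_r$. Let $d(x)$ be the number of records in which $x$ differs from $x^*$, and let $U'$ be uniform on $\mathcal X^n\setminus\{x^*\}$. On this set define

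$$P_i(x)=U'(x)\,\frac{n\,\mathbf 1[x_i\ne x_i^*]}{d(x)}.$$

The average of the $P_i$ is $U'$. By symmetry among the coordinates, each $P_i$ is a probability distribution, and $d$ has the same law under $P_i$ as under $U'$. Under $U$, the variable $d$ is binomial with parameters $n$ and $1-1/q$. Therefore

$$\mathbb E_{U'}\frac1d\le\mathbb E_{U'}\frac2{d+1}\le\mathbb E_U\frac2{d+1}\le\frac2{(n+1)(1-1/q)}\le\frac4{n+1}.$$

Jensen's inequality and $q^n\ge n+1$ now give

$$H(P_i)=\log(q^n-1)-\mathbb E_{U'}\log\frac nd\ge\log\frac{(q^n-1)(n+1)}{4n}\ge n\log q-\log4\ge b.$$

Apply Lemma 4 to each $P_i$ and average. This gives $w_r(x^*)\le e^\epsilon\mathbb E_{U'}w_r\le e^\epsilon\mathbb E_Uw_r$. The bound $I(X;Y)\le\epsilon$ follows from (1) with $m(r)=\mathbb E_Uw_r$.

Suppose the error is $E$. For each $j\in\{0,\dots,n\}$, a dataset with count $j$ gives $|Y-j|\le2E$ with probability at least $1/2$. So this event has probability at least $e^{-\epsilon}/2$ under $U$. At most $4E+1$ of these events occur together, whence $4E+1\ge(n+1)e^{-\epsilon}/2$. □

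### 4.3 Mutual Information

Mutual information gives little weight to very rare values, so Lemma 4 has no direct analogue. We instead scale down a given adversary and use one value of $X_i$ to carry the missing entropy.

From now on write $b=(n-t)\log q$. For a distribution $P$ define

$$\kappa_i(P)=n-1-\frac{H(X\mid X_i)}{\log q}\in[0,n-1].$$

This is the average of $\kappa_i(P(\,\cdot\mid X_i=a))$ over the law of $X_i$. If $\kappa_i(P)\le t-1$, then $P\in\Delta_b$. If $P\in\Delta_b$, then $\kappa_i(P)\le t$.

With $i$ fixed, let $R_a$ be the output law under $U(\,\cdot\mid X_i=a)$. For each symbol $a$, fix a symbol $\bar a\ne a$. If $P(X_i=a)=1$, the output law under $P$ is $Q$, and $\alpha\in[0,1]$, then

$$\alpha\kappa_i(P)\le t-1\quad\Longrightarrow\quad J_\alpha(Q,R_{\bar a})\le L_b.\tag{4}$$

Indeed, $\alpha P+(1-\alpha)U(\,\cdot\mid X_i=\bar a)$ then lies in $\Delta_b$, and its value of $I(X_i;Y)$ is $J_\alpha(Q,R_{\bar a})$.

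Set $c_2=60$, and $c_q=q/(q-2)$ for $q\ge3$.

**Lemma 5.** *Let $P$ be any distribution, $0<\alpha\le1$ and $\alpha\kappa_i(P)\le t-1$. Then $\alpha I_P(X_i;Y)\le c_qL_b$. In particular, if $t>1$, every $P$ satisfies*

$$I_P(X_i;Y)\le60L_b\Big(1+\frac{\kappa_i(P)}{t-1}\Big).\tag{5}$$

*Proof. Case $q\ge3$.* Given $(X,Y)$, draw $Z$ uniformly from $\mathcal X\setminus\{X_i\}$. The rows of the channel from $X_i$ to $Z$ are at total variation distance $1/(q-1)$. Applying Lemma 3 to the posterior and prior of $X_i$ gives $I(Z;Y)\le I(X_i;Y)/(q-1)$. Hence

$$\frac1{q-1}\sum_zP(X_i\ne z)\,I(X_i;Y\mid X_i\ne z)=I(X_i;Y\mid Z)\ge\frac{q-2}{q-1}I(X_i;Y).$$

So some $z$ has $P(X_i\ne z)\,I(X_i;Y\mid X_i\ne z)\ge I(X_i;Y)/c_q$.

Define $P'(x)=\alpha P(x)$ for $x_i\ne z$, and spread the remaining mass uniformly on $\{x_i=z\}$. Then $\kappa_i(P')\le\alpha\kappa_i(P)$, so $P'\in\Delta_b$. By the chain rule,

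$$L_b\ge I_{P'}(X_i;Y\mid\mathbf 1[X_i=z])\ge\alpha I_P(X_i;Y)/c_q.$$

*Case $q=2$.* We may assume $0<p=P(X_i=0)\le1/2$. Let $Q_a$ be the output law given $X_i=a$, and put $\ell=L_b/\alpha$. Apply (4) to the two conditional distributions, with weights $\alpha p$ and $\alpha/2$, and use Lemma 1. Together with $U\in\Delta_b$, this gives

$$J_p(Q_0,R_1)\le\ell,\qquad J_{1/2}(Q_1,R_0)\le\ell,\qquad J_{1/2}(R_0,R_1)\le\ell.$$

Let $S=pQ_0+(1-p)R_1$. Then $d_H^2(R_1,S)\le D(R_1\|S)\le2\ell$. The triangle inequality along $S,R_1,R_0,Q_1$ gives $d_H(S,Q_1)\le(\sqrt2+2+2)\sqrt\ell$.

Consider an input that selects $Q_0,R_1,Q_1$ with probabilities proportional to $p,1-p,1-p$. Let $I^*$ be its mutual information. Expand $I^*$ by the chain rule twice, first revealing whether $R_1$ was selected, and then revealing instead whether $Q_1$ was selected. We obtain

$$J_p(Q_0,Q_1)\le(2-p)I^*=J_p(Q_0,R_1)+(2-p)J_{1/(2-p)}(S,Q_1).$$

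The right side is at most $\ell+2(4+\sqrt2)^2\ell\le60\ell$.

For (5), take $\alpha=(1+\kappa_i(P)/(t-1))^{-1}$. □

**Theorem 4.** *Let $k,b,\lambda$ be as in Theorem 1. Every mechanism satisfies*

$$\frac\lambda{c_q}\,L_{k,0}\le L_{k,b}\le L_{k,0}.\tag{6}$$

*For $k=n$, some symmetric mechanism has $L_0=\log q$ and $L_b\le(\lambda+\frac2{n-1})L_0$.*

*Proof.* The upper bound is immediate. For $k=n$, we have $\lambda=(t-1)/(n-1)$. If $\lambda>0$, Lemma 5 with $\alpha=\lambda$ applies to every $P$ and gives the lower bound.

For general $k$, take $A$ as in the proof of Theorem 1. Independence gives $I(X_i;Y)\le I(X_i;Y\mid X_{[n]\setminus A})$. So $L_{k,0}$ is the largest value of $L_0$ among the restrictions to $k$ records. Apply the case already proved to such a restriction.

For the example, output $a$ on the constant sequence $a^n$, and a uniform symbol on all nonconstant sequences. The uniform distribution on constant sequences shows $L_0=\log q$. If $X$ is a constant sequence with probability $\mu$, then (1) with uniform $m$ gives $I(X;Y)\le\mu\log q$. On $\Delta_b$,

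$$b\le\log2+\mu\log q+(1-\mu)n\log q,$$

so $\mu\le(t+1)/(n-1)=\lambda+2/(n-1)$. □

For $k=n$, the best factor in (6) therefore lies between $(1-2/q)\lambda$ and $\lambda+2/(n-1)$. It tends to $\lambda$ as $q$ and $n$ grow with $\lambda$ fixed.

Following [3], let $\mathcal L(d,b)$ be the infimum of $L_b$ over mechanisms with expected distortion at most $d$. That set of mechanisms does not depend on $b$, so Theorem 4 gives the following.

**Corollary 2.** *Let $k=n$ and $b<(n-1)\log q$. The balance function of every mechanism is at most $(c_q/\lambda-1)L_b$. For every query, distortion measure, data distribution and feasible $d$,*

$$\frac\lambda{c_q}\,\mathcal L(d,0)\le\mathcal L(d,b)\le\mathcal L(d,0).$$

Lemma 5 also determines the error for counts, up to constants once $\min\{n,t/\epsilon\}$ exceeds an absolute constant.

**Proposition 1.** *Let $q=2$, $2\le t\le n$, $0<\epsilon\le1/4$ and $M=\min\{n,\sqrt{nt/\epsilon}\}$. The optimal error for the counting query subject to $L_b\le\epsilon$ lies between $M/400-\sqrt n/2$ and $M$.*

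*Proof.* Put $W=f(X)-n/2$. Averaging the bound $\mathbb E_Ue^{\theta W}\le e^{\theta^2n/8}$ over a centered Gaussian $\theta$ of variance $2/n$ gives $\mathbb E_Ue^{W^2/n}\le\sqrt2$. For $P\in\Delta_b$, the variational formula for $D$ then gives

$$\mathbb E_PW^2\le n\big(D(P\|U)+\log\sqrt2\big)\le nt.$$

Add Gaussian noise of variance $\sigma^2=nt/(2\epsilon)$ to $f$ and round to an integer. Then $I(X;Y)\le\mathbb E_PW^2/(2\sigma^2)\le\epsilon$, and the error is at most $\sigma+1/2\le\sqrt{nt/\epsilon}$. The constant output $0$ has error $n$. This proves the upper bound.

For the lower bound, put

$$\alpha=\min\{1,240\epsilon\},\qquad\gamma=\tfrac12\min\Big\{1,\sqrt{\tfrac{t-1}{\alpha(n-1)}}\Big\}.$$

Let $X_1$ be a fair bit, and let each other record independently agree with it with probability $1/2+\gamma$. Since $h(p)\ge4p(1-p)\log2$, we have $\kappa_1\le4\gamma^2(n-1)\le(t-1)/\alpha$. So $I(X_1;Y)\le1/4$, directly if $\alpha=1$ and by Lemma 5 otherwise.

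By Fano's inequality, guessing $X_1$ from the sign of $Y-n/2$ fails with probability at least $0.16$. Given $X_1$, the count has mean $n/2\pm g$, where $g=(n-1)\gamma+1/2\ge M/62$. Its standard deviation is at most $\sqrt n/2$. If the error is $E$, Markov's inequality gives $0.16g\le E+\sqrt n/2$. □

### 4.4 Discussion

The paper [1] proposes to approximate $\Delta_b$ by a four-parameter subfamily of $\mathbb P_k$. Guarantees do not transfer along this approximation. Two-sided geometric noise protects all of $\mathbb P_k$ and answers counts with error at most $k/\epsilon$. By Theorem 3, protecting $\Delta_b$ at fixed $\epsilon$ requires error linear in $n$ whenever $b\le n\log q-\log4$.

Mutual information privacy is more permissive, as Proposition 1 shows. Even there, Theorem 4 implies that Assumption 1 alone reduces leakage by an unbounded factor only when $b=(1-o(1))n\log q$.

## 5 Group Privacy

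In Lemma 6 and Theorems 5 and 6, we take $k=n$ and $2\le t\le n$. Recall that $\Gamma(u)=u/(1+\log_qu)$.

The lower bounds come from hashing. Our estimate adapts the leftover hash lemma [11] to Shannon entropy. The principle that an output can hide every fixed function of a high-entropy input is that of entropic security [12,13].

**Lemma 6.** *Let $10t\le s\le n$, $m=\lceil s/2\rceil+1$ and $V=(X_1,\dots,X_s)$. Let $\mathcal H_s$ draw a uniformly random map $F:\mathcal X^s\to\mathcal X^m$ and output $Y=(F,F(V))$.*

1. *$L_b(\mathcal H_s)\le10\log q/\Gamma(s/t)$.*
2. *Under $U$, we have $I(V;Y)\ge\frac s2\log q$.*
3. *Under $U$, two independent runs satisfy $I(X_1;Y^1,Y^2)\ge\frac12\log q$.*

*Proof.* Fix $X\in\Delta_b$ and $i\in[n]$. Call $(a,v)$ *heavy* if $\Pr[V=v\mid X_i=a]>q^{-3s/4}$. Let $\beta$ be the probability that $(X_i,V)$ is heavy. Each $a$ has at most $q^{3s/4}$ heavy values, so

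$$(s-t-1)\log q\le H(V\mid X_i)\le\log2+(1-\beta/4)s\log q.$$

Thus $\beta\le4(t+2)/s$.

Given $X_i=a$, the mass of non-heavy values that $F$ sends to a fixed point has variance at most $q^{-m-3s/4}$. Let $Y'$ be uniform on the output set and independent of $X_i$. Summing the standard deviations shows that the total variation distance $\zeta$ between $(X_i,Y)$ and $(X_i,Y')$ satisfies

$$\zeta\le\beta+\tfrac12q^{m/2-3s/8}\le\beta+\tfrac12\,2^{3/4-s/8}\le\beta+\frac4s\le\frac{10t}s.$$

Couple the two pairs so that they share $X_i$ and $\Pr[Y\ne Y']=\zeta$. Reveal $Y'$, then whether $Y=Y'$, and then $Y$. The chain rule gives

$$I(X_i;Y)\le h(\zeta)+\zeta\log q\le\zeta\log\frac{eq}\zeta\le\frac{10t}s\log\frac{qs}t.$$

This is part 1.

For part 2, the collision probability bound on entropy and Jensen's inequality give

$$I(V;Y)=H(F(V)\mid F)\ge-\log(q^{-s}+q^{-m})\ge(m-1)\log q.$$

For part 3, $V$ is conditionally uniform on the values consistent with both outputs. Their expected number is at most $1+q^{s-2m}\le5/4$. So $H(X_1\mid Y^1,Y^2)\le\log(5/4)\le\frac12\log q$. □

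**Theorem 5.** *Let $1\le s\le n$ and $u=\max\{1,s/t\}$. For every mechanism, every $X\in\Delta_b$ and every set $A$ of $s$ individuals,*

$$I(X_A;Y)\le O(s\,\Gamma(u))\,L_b.$$

*For all these parameters, some mechanism with $L_b>0$, not necessarily symmetric, attains this bound up to an absolute constant.*

*Proof.* For the lower bound, use Lemma 6 if $s\ge10t$. Otherwise use $Y=X$ under $U$, which has ratio $s$.

For the upper bound, write $\epsilon=L_b$ and relabel so that $A=[s]$. Given $X_1,\dots,X_{j-1}$, the conditional distribution of $X$ has mean $\kappa_j$ equal to

$$n-1-\frac{H(X\mid X_1,\dots,X_j)}{\log q}\le t+j-1.$$

The chain rule and (5) therefore give

$$I(X_A;Y)\le240\,su\,\epsilon.\tag{7}$$

This suffices when $\log u<4$. Assume $\log u\ge4$, and take $i=1$.

For each value $v$ of $X_A$ with probability $\pi_v>0$, let $Q_v$ be the conditional output law. Let $\kappa_v$ be the value of $\kappa_1$ for the conditional distribution of $X$. Put

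$$g_v=\max\{u,\kappa_v/(t-1)\},\qquad\rho_v=\pi_vg_v,\qquad R^v=R_{\bar v_1}.$$

As above, $\sum_v\pi_v\kappa_v\le t+s-1$, so $\sum_v\rho_v\le4u$. By (4), $J_{1/g_v}(Q_v,R^v)\le\epsilon$. Let $E_v$ be the corresponding set in Lemma 2, and define

$$B(r)=\sum_v\pi_vQ_v(r)\mathbf 1[r\in E_v].$$

The function $R^v+B$ depends on $v$ only through $v_1$. So (1), applied conditionally on $X_1$, gives

$$I(X_A;Y\mid X_1)\le\sum_{v,r}\pi_v\,\phi\big(Q_v(r),R^v(r)+B(r)\big).$$

Off $E_v$, we have $\phi(Q_v,R^v+B)\le\phi(Q_v,R^v)+B$. On $E_v$, we have $B\ge\pi_vQ_v$ and $R^v\le Q_v$, so $\phi(Q_v,R^v+B)\le Q_v\log(1/\pi_v)+B$. Lemma 2 now yields

$$\begin{aligned}I(X_A;Y\mid X_1)&\le9\epsilon\sum_v\rho_v+2\epsilon\sum_v\rho_v\frac{1+\log(1/\pi_v)}{\log g_v}\\&\le12\epsilon\sum_v\rho_v+\frac{2\epsilon}{\log u}\sum_v\rho_v\max\Big\{0,\log\frac1{\rho_v}\Big\}.\end{aligned}$$

The second line uses $1/\pi_v=g_v/\rho_v$ and $\log g_v\ge\log u\ge4$.

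Each term of the last sum is at most $\rho_vs\log q+q^{-s}$, so that sum is at most $4us\log q+1$. Add $I(X_1;Y)\le\epsilon$ and use $\log u\le s\log q$. We obtain

$$I(X_A;Y)=O\Big(su\,\epsilon\,\frac{\log q}{\log u}\Big).$$

The smaller of this bound and (7) is $O(s\Gamma(u)\epsilon)$. □

Worst-case group leakage thus grows linearly up to size $t$, and almost quadratically beyond it.

## 6 Composition Privacy

The *composition* of $\mathcal M^1,\dots,\mathcal M^N$ runs them on the same dataset with independent randomness and outputs $Y=(Y^1,\dots,Y^N)$. This is the basic composition of [1,2].

### 6.1 Mutual Information

**Theorem 6.** *If $L_b(\mathcal M^j)\le\epsilon_j$ for each $j$, then the composition satisfies*

$$L_b\le O(\Gamma(n/t))\sum_j\epsilon_j.$$

*For all $n,q$ and $2\le t\le n$, some pair of mechanisms with $\epsilon_1+\epsilon_2>0$, not necessarily symmetric, attains this bound up to an absolute constant.*

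*Proof.* If $n\ge10t$, two copies of $\mathcal H_n$ give a ratio of at least $\Gamma(n/t)/40$, by Lemma 6. Otherwise, compose the identity with a constant mechanism.

For the upper bound, fix $i$ and $P\in\Delta_b$. Put $\epsilon=\sum_j\epsilon_j$, $\alpha=t/(2n)$ and $\Lambda=\log(1/\alpha)$. Since $\alpha(n-1)\le t-1$, Lemma 5 applies to every posterior of $X$. The chain rule gives

$$I(X_i;Y)\le60\epsilon/\alpha.\tag{8}$$

This suffices when $\Lambda<4$. Assume $\Lambda\ge4$, and set $\eta_j=2\epsilon_j/(\alpha\Lambda)$ and $\eta=\sum_j\eta_j$. We prove

$$I(X_i;Y)=O(\eta\log q).\tag{9}$$

The smaller of (8) and (9) is the asserted bound. Since $I(X_i;Y)\le\log q$, we may assume $\eta<1/2$.

*Step 1: remove the most revealing outputs.* Let $W$ be the law of $\mathcal M^j(x)$, and let $R=R_{\bar x_i}$ be formed from $\mathcal M^j$. By (4), $J_\alpha(W,R)\le\epsilon_j$. So the set $E$ of Lemma 2 has $W(E)\le\eta_j$. Define a mechanism $\widetilde{\mathcal M}^j$ whose law at $x$ is $\widetilde W=W(\,\cdot\mid E^c)$. Then

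$$(1-\eta_j)\widetilde W\le W.\tag{10}$$

Thus $\mathcal M^j$ can be implemented by tossing a coin independent of $X$, which selects $\widetilde{\mathcal M}^j$ with probability $1-\eta_j$ and some other mechanism otherwise. Let $\widetilde Y$ be the output of the composition of the $\widetilde{\mathcal M}^j$. Revealing all the coins gives

$$I(X_i;Y)\le I(X_i;\widetilde Y)+\eta\log q.\tag{11}$$

*Step 2: the new outputs use little entropy.* Since $W(E^c)\le R(E^c)$, Lemma 2 gives

$$D(\widetilde W\|R)\le\frac{9\epsilon_j/\alpha}{1-\eta_j}+\log\frac1{1-\eta_j}\le10\Lambda\eta_j.$$

Each $R$ depends on $x$ only through $x_i$. Using their product in (1), conditionally on $X_i$, gives $I(X;\widetilde Y\mid X_i)\le10\Lambda\eta\le5\Lambda$. So the posterior $P_j$ of $X$ given $\widetilde Y^1,\dots,\widetilde Y^{j-1}$ satisfies

$$\mathbb E\,\kappa_i(P_j)\le\kappa_i(P)+\frac{5\Lambda}{\log q}\le t+8\Lambda.\tag{12}$$

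*Step 3: compare the leakages.* We claim that, under every distribution of $X$,

$$I(X_i;\widetilde Y^j)\le8I(X_i;Y^j)+8\eta_j.\tag{13}$$

Let $\pi$ be the law of $X_i$ and $m$ the law of $Y^j$. Put

$$v_a(r)=\Pr[Y^j=r\mid X_i=a],\qquad u_a(r)=(1-\eta_j)\Pr[\widetilde Y^j=r\mid X_i=a].$$

By (10), $u_a\le v_a$. If $u_a\ge m$, then $\phi(u_a,m)\le\phi(v_a,m)$. Otherwise Lemma 1 gives

$$\phi(u_a,m)\le2(\sqrt{u_a}-\sqrt m)^2\le4\phi(v_a,m)+4(v_a-u_a).$$

By (1) and the homogeneity of $\phi$,

$$(1-\eta_j)I(X_i;\widetilde Y^j)\le\sum_{a,r}\pi_a\phi(u_a(r),m(r))\le4I(X_i;Y^j)+4\eta_j.$$

This proves (13).

*Step 4: sum over the mechanisms.* Apply (13) and then (5) under each $P_j$. By the chain rule and (12),

$$I(X_i;\widetilde Y)\le480\epsilon\Big(1+\frac{t+8\Lambda}{t-1}\Big)+8\eta=O(\Lambda\epsilon+\eta).$$

Finally, $\Lambda\epsilon=\frac12\Lambda^2e^{-\Lambda}\eta\le\eta$. Together with (11), this proves (9). □

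So the balance function cannot simply be deleted from the bounds of [2]. For $t\ge2$, Theorems 5 and 6 give the factors that replace it.

### 6.2 Max-Mutual Information

For $I_\infty$, no finite composition factor exists.

**Proposition 2.** *Let $0<b\le(n-1)\log q$. There are two mechanisms, not necessarily symmetric, that have finite $L_b^\infty$ and whose composition has $L_b^\infty=\infty$.*

*Proof.* Fix a symbol $a$, and choose $S\subseteq\{x:x_1\ne a\}$ with $|S|=\lceil e^b\rceil$. Split $S$ into nonempty sets $S_1,S_2$. Each has fewer than $e^b$ elements. Let $\mathcal M^j$ output $1$ with probability $\frac12\mathbf 1[x\notin S_j]$, and $0$ otherwise.

No member of the compact set $\Delta_b$ is supported on $S_j$. So both outputs of $\mathcal M^j$ have probability bounded away from zero on $\Delta_b$, and its leakage is finite.

The composed output $(1,1)$ has probability $0$ on $S$, and probability $1/4$ when $x_1=a$. Lemma 4, with $P$ uniform on $S$, excludes every finite bound. □

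## 7 Other Related Works

Pufferfish privacy [6] is a general framework for restricting the adversary's prior. Bai et al. [17] give conditions under which its mechanisms compose. Ghosh and Kleinberg [14] bound what differentially private mechanisms reveal under positively affiliated or weakly dependent priors.

Work on pointwise maximal leakage obtains better utility by bounding the prior probabilities away from zero, for histograms of independent records [15] and for general channels [16]. Such pointwise restrictions exclude the rare values used in Lemma 4. A lower bound on Shannon entropy, in the ranges of Theorems 1 and 3, admits them.

## 8 Conclusion

We extended the characterization of information privacy over $\mathbb P_k$ to $\mathbb P_k\cap\Delta_b$. For $k\ge2$ and $b\le(k-1)\log q$, the gain from the entropy assumption obeys the linear laws (2) and (6). For mutual information over $\Delta_b$ with $b\le(n-2)\log q$, we found the group and basic composition factors up to absolute constants.

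Several questions remain. The constant $c_2=60$ is not optimized. The extremal mechanisms of Sections 5 and 6 use the order of the records, so symmetric mechanisms may admit smaller factors. We have not treated adaptive composition or composition across different datasets. The group and composition questions of [1] for its parameters $\delta,\ell,\tau$ are also outside our results.

## References

1. G. Wu, X. Xia, and Y. He. Information theory of data privacy. arXiv:1703.07474. A later version is titled *Achieving Dalenius' goal of data privacy with practical assumptions*; theorem numbers refer to the version with the former title.
2. G. Wu. On the information privacy model: the group and composition privacy. arXiv:1907.09311, 2019.
3. G. Wu, X. Zhang, Y. Qi, H. Wang, J. Wang, and Y. He. Maximal per-record leakage and leakage-distortion tradeoffs under entropy-constrained adversaries. arXiv:2602.00689, 2026.
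4. C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.
5. D. Kifer and A. Machanavajjhala. No free lunch in data privacy. In *SIGMOD*, 2011.
6. D. Kifer and A. Machanavajjhala. Pufferfish: a framework for mathematical privacy definitions. *ACM Trans. Database Syst.*, 39(1):3, 2014.
7. T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.
8. J. E. Cohen, Y. Iwasa, G. Rautu, M. B. Ruskai, E. Seneta, and G. Zbaganu. Relative entropy under mappings by stochastic matrices. *Linear Algebra Appl.*, 179:211–235, 1993.
9. M. Sion. On general minimax theorems. *Pacific J. Math.*, 8:171–176, 1958.
10. S. Saeidian, T. J. Oechtering, and M. Skoglund. Evaluating differential privacy on correlated datasets using pointwise maximal leakage. arXiv:2502.05516, 2025.
11. R. Impagliazzo, L. A. Levin, and M. Luby. Pseudo-random generation from one-way functions. In *STOC*, 1989.
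12. A. Russell and H. Wang. How to fool an unbounded adversary with a short key. In *EUROCRYPT*, 2002.
13. Y. Dodis and A. Smith. Entropic security and the encryption of high entropy messages. In *TCC*, 2005.
14. A. Ghosh and R. Kleinberg. Inferential privacy guarantees for differentially private mechanisms. In *ITCS*, 2017.
15. S. Saeidian, A. Yavuzyılmaz, L. Grosse, G. Schuppe, and T. J. Oechtering. A tight context-aware privacy bound for histogram publication. arXiv:2508.18832, 2025.
16. L. Grosse, S. Saeidian, T. J. Oechtering, and M. Skoglund. Contraction and statistical inference under privacy for uniformly bounded distributions. arXiv:2609.28297, 2026.
17. J. Bai, G. He, X. Gu, D. Kifer, and K. Maeng. Composition for Pufferfish privacy. arXiv:2602.02718, 2026.
18. S. Vadhan. Pseudorandomness. *Found. Trends Theor. Comput. Sci.*, 7(1–3), 2012.
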